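# Weighted volume determines which behaviors exploration can stabilize in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing rewards is the usual way to steer learning agents. In a one-shot game, exploring agents can be steered to any fully mixed behavior. We ask which behaviors remain attainable when actions also move the environment, and answer this question for the entropy-regularized actor–critic dynamics of Geng et al. The weighted volume conserved by these dynamics without exploration defines an index $\Theta$ of each policy profile, which does not depend on the rewards or on the exploration rate. With at least two agents, a generic profile is an exponentially stable equilibrium for some rewards if and only if $\Theta$ is smaller than the dimension of the policy space. We also determine the best achievable rate of convergence. Up to a bounded error, $\Theta$ sums the logarithms of the environmental timescales that lie within the agents' horizon. Consequently, whatever the rewards, every timescale at a stable equilibrium is either bounded or longer than the horizon. In the Prisoner's Dilemma, the same effect lets one payoff-irrelevant bit remove the defective attractor, which no bounded memory of past play can do.

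**Keywords:** stochastic games; exploration; reward design; metastability; cooperation

## 1 Introduction

Reinforcement learning agents are controlled through their rewards. A designer who wants a particular collective behavior looks for rewards that make it an equilibrium. An observer who wants to explain a behavior does the same. In both cases the equilibrium must also be stable, since learning otherwise moves away from it.

Exploration appears to make stability easy to obtain. Geng et al. [1] showed that entropy-regularized actor–critic learning in a stochastic game follows $\dot z=D(z)-\eta z$. Here $z\in\mathbb R^d$ collects log-ratios of action probabilities, $D$ collects differences of action values, and $\eta$ is the exploration rate. For $\eta=0$, they proved that the flow conserves volume with density $w=\det(I-\gamma\mathbf T)$, where $\mathbf T$ is the induced transition matrix. No interior equilibrium then attracts. For $\eta>0$, the term $-\eta z$ supplies damping.

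This raises a question that does not seem to have been asked. *Given the transition rule of an environment, which policy profiles can exploration stabilize, if the rewards and the exploration rate may be chosen freely?* In a one-shot game, every interior profile $\bar X$ can be stabilized. Paying agent $i$ the amount $\eta\log\bar X^i(a)$ for action $a$ gives $\dot z=\eta(\bar z-z)$.

We find that the answer changes in a dynamic environment, and that it is encoded in $w$. Let $\Theta=-z\cdot\nabla\log w$. A profile with $\Theta>d$ is never a stable equilibrium. Conversely, with two or more agents, a generic profile with $\Theta<d$ is exponentially stable for suitable rewards. We then express $\Theta$ through the spectrum of $\mathbf T$. This shows that patient agents cannot settle on switching between regimes at a rate that is very low but still visible within their horizon.

We illustrate the results with two examples solved in closed form. For the transition rule of two-state Matching Pennies, we determine all stabilizable profiles. For a Prisoner's Dilemma with a public signal that has no effect on payoffs, we prove that almost every trajectory converges to turn-taking. This holds for every benefit-to-cost ratio above one, provided that exploration is weak and the agents are patient enough.

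## 2 Related Work

Volume conservation has long been used to exclude stable mixed equilibria in normal-form games [2, 3]. In those games, exploration contracts volume at a constant rate [4, 5]. Barfuss et al. [6] derived deterministic learning equations for stochastic games. The closest work to ours is [1], whose conservation law is our starting point. Its stability criterion involves the eigenvalues of a reward-dependent Jacobian, and later work [7] treats the stability of deterministic profiles. Asadi and Littman [8] showed that Boltzmann exploration with unregularized values can produce several fixed points. These stability results concern a given reward function.

The inverse problem has mostly been studied without a stability requirement. In dynamic discrete choice and in entropy-regularized inverse reinforcement learning, any interior policy is rationalized by some rewards [9, 10]. Yu et al. [11] design matrix games with a prescribed unique logit equilibrium. We show that stability imposes a restriction in stochastic games, and we identify that restriction exactly for generic profiles.

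Several ideas come from elsewhere. Theorem 1 is a version of the positivity of entropy production [12]. The proof of Theorem 2 is inspired by the result of Crauel, Damm and Ilchmann [13] that a matrix with negative trace can be stabilized by adding a fast rotation. Their result does not apply here, because rewards generate only a structured family of perturbations. Theorem 3 uses the random spanning forests studied in [14]. The signal in Section 5.2 resembles the tokens used in favor trading [15]. Our comparison with bounded memory adapts an induction on memory length from [16].

## 3 Model

### 3.1 Environment

There are $N$ agents, $K\ge2$ states and $M\ge2$ actions $a_1,\dots,a_M$. In state $s$, the joint action $\mathbf a$ gives agent $i$ the reward $R^i(s,\mathbf a)$ and leads to $s'$ with probability $T(s,\mathbf a,s')$. The discount factor is $\gamma\in(0,1)$, and we call $h=\gamma/(1-\gamma)$ the *horizon*.

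Under an interior profile $X$, agent $i$ plays $a$ in state $s$ with probability $X^i(s,a)>0$, independently of the others. Averaging over the other agents' actions gives $R^i(s,a)$ and $T^i(s,a,s')$. Averaging over all actions gives a reward vector $\mathbf R^i\in\mathbb R^K$ and a transition matrix $\mathbf T$. With $Z=(I-\gamma\mathbf T)^{-1}$, the values are

$$V^i=Z\mathbf R^i,\qquad Q^i(s,a)=R^i(s,a)+\gamma\,T^i(s,a,\cdot)V^i .$$

We write $H$ for Shannon entropy and use natural logarithms.

### 3.2 Learning dynamics

For $a\ne a_M$, put

$$z^i(s,a)=\log\frac{X^i(s,a)}{X^i(s,a_M)},\qquad D^i(s,a)=Q^i(s,a)-Q^i(s,a_M).$$

Each agent has $n=K(M-1)$ coordinates, so $d=Nn$. When the critic is fast and the actor performs entropy-regularized mirror ascent, learning is described by [1]

$$\dot z=F(z):=D(z)-\eta z. \tag{1}$$

All our results concern this equation with $\eta>0$.

We use three facts from [1, Theorem 1, Lemma A1 and Appendix A.2]. For $w(z)=\det(I-\gamma\mathbf T(z))$ and any rewards bounded in absolute value by $R_*$,

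$$\operatorname{div}(wD)=0,\qquad (1-\gamma)^K\le w\le(1+\gamma)^K,\qquad \|D\|_\infty\le\frac{2R_*}{1-\gamma}. \tag{2}$$

Fix $T$ and $\gamma$. We call an interior profile **stabilizable** if it is an exponentially stable equilibrium of Eq. (1) for some rewards. Multiplying the rewards and $\eta$ by the same positive factor only rescales time, so this notion does not depend on $\eta$.

## 4 Results

### 4.1 Volume balance in the presence of exploration

Define the **persistence index**

$$\Theta(z)=-z\cdot\nabla\log w(z)=-\frac{\mathrm d}{\mathrm d\beta}\log w(\beta z)\Big|_{\beta=1}. \tag{3}$$

It measures how quickly $w$ falls when all agents sharpen their current preferences. It depends only on $T$, $\gamma$ and the profile.

**Theorem 1.** *For all rewards,*

$$\operatorname{div}(wF)=\eta\,(\Theta-d)\,w. \tag{4}$$

*In particular, the Jacobian of $F$ at any equilibrium has trace $\eta(\Theta-d)$. Moreover, for Lebesgue-almost every initial condition,*

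$$\limsup_{t\to\infty}\frac1t\int_0^t\Theta(z(u))\,\mathrm du\le d. \tag{5}$$

*Inequality (5) also holds if the rewards are bounded continuous functions of time.*

The proof is in Appendix A.1. At a fixed policy, exploration lowers the ordinary divergence by $d\eta$, as observed in [1]. However, sustaining a preference against exploration requires a value gap $D=\eta z$, and the feedback of this gap through the transitions contributes $\eta\Theta$. Where $\Theta>d$, the second effect dominates and weighted volume expands. An equilibrium there is unstable. By Eq. (5), not even a prescribed schedule of changing rewards can keep a positive-measure set of trajectories close to such a profile.

### 4.2 Characterization of stabilizable profiles

A negative trace is usually far from sufficient for stability. Here it is generically the only obstruction.

We index an agent's coordinates by the pairs $(s,a)$ with $a\ne a_M$. Let $G^i$ be the $n\times K$ matrix whose row $(s,a)$ is

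$$\gamma\,[T^i(s,a,\cdot)-T^i(s,a_M,\cdot)]\,Z .$$

Let $E^i$ be the $K\times n$ matrix whose column $(s,a)$ is

$$X^i(s,a)\,[\log X^i(s,a)+H(X^i(s,\cdot))]\,e_s ,$$

where $e_s$ is a standard basis vector. Put $\Gamma=\sum_iG^iE^i$. None of these matrices involves the rewards.

We call $X$ **nondegenerate** if there are an agent $i$ and an index $k=(s,a)$ such that

$$(G^ie_s)_l\ne0\quad\text{and}\quad\Gamma_{kl}\ne0\qquad\text{for every index }l\ne k. \tag{6}$$

Informally, one decision communicates with all the others through the continuation values.

**Theorem 2.** *Let $N\ge2$, and let $X$ be a nondegenerate interior profile. Then*

$$\inf_R\ \max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }\partial F/\partial z\text{ at }X\}=\eta\Big(\frac{\Theta}{d}-1\Big), \tag{7}$$

*where the infimum is over all rewards that make $X$ an equilibrium. Hence*

$$X\text{ is stabilizable}\iff\Theta(X)<d.$$

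*For each $\gamma$, nondegeneracy holds on an open set of pairs $(T,X)$ of full measure.*

We prove this in Appendices A.2–A.4. The rewards that we construct add high-stakes games of Matching Pennies type, which make the policies rotate quickly around $X$. They also add externalities, which couple the rotations at different states. Tuning the frequencies then spreads the available contraction almost evenly over all $d$ directions.

### 4.3 A forbidden range of timescales

We next determine when $\Theta$ is large. For each eigenvalue $\lambda_k\ne1$ of $\mathbf T$, counted with multiplicity, define a timescale and a weight by

$$\tau_k=\frac1{|1-\lambda_k|},\qquad \omega_k=\operatorname{Re}\frac{\gamma(1-\lambda_k)}{1-\gamma\lambda_k}\in[0,1].$$

For example, a chain that rarely switches between two regimes has a timescale equal to the inverse of the sum of the two switching rates. The weight is at least $1/2$ when $\tau_k\le h$, and it is small when $\tau_k\gg h$.

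Let $p_{\min}$ be the smallest positive value of $T(s,\mathbf a,s')$, and set

$$\Delta=(K-1)\log\frac{(K+1)M^N}{p_{\min}},\qquad L=d+\Delta+(K-1)\log2 .$$

These constants do not depend on the profile, the rewards, $\eta$ or $\gamma$.

**Theorem 3.** *Every interior profile satisfies*

$$\Big|\,\Theta-\sum_k\omega_k\log\tau_k\Big|\le\Delta. \tag{8}$$

*Consequently, the following statements hold for all rewards and all $\eta>0$.*

*(a) At a Lyapunov stable equilibrium, each timescale satisfies*

$$\tau_k\le e^{2L}\qquad\text{or}\qquad\tau_k\ge\max\Big\{h,\ \frac{h\log h}{KL}\Big\}. \tag{9}$$

*(b) Along almost every trajectory and for every $A\ge1$, the set of times at which some timescale lies in $[A,h]$ has upper density at most $2L/\log(2A)$.*

The proof is in Appendix A.5. Part (a) is a consequence of stability, since every interior profile is an equilibrium for some rewards (Lemma A1). Part (b) does not assume convergence, so it also covers oscillating and chaotic learning.

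## 5 Examples

### 5.1 The two-state Matching Pennies environment

In the two-state Matching Pennies game [1, 6], the state switches between $\mathrm A$ and $\mathrm B$ exactly when agent 1 plays heads. We keep this rule, leave the rewards free, and allow any number $N\ge2$ of agents. Thus $d=2N$.

Let $x_s$ be agent 1's probability of heads in state $s$, and put $W=1-\gamma+\gamma(x_{\mathrm A}+x_{\mathrm B})$. Then $w=(1-\gamma)W$, and

$$\Theta=\frac\gamma W\sum_{s}x_s(1-x_s)\log\frac{1-x_s}{x_s},\qquad G^1=\frac\gamma W\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad G^i=0\quad(i\ne1).$$

Condition (6) holds unless $x_{\mathrm A}=x_{\mathrm B}=1/2$. In that case $\Theta=0$ and $E^1=0$, and Lemma A1 provides rewards with Jacobian $-\eta I$. Therefore an interior profile in this environment is stabilizable exactly when $\Theta<2N$.

For $x_{\mathrm A}=x_{\mathrm B}=x$, the timescale is $\tau=1/(2x)$, and the criterion reads

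$$\frac h{h+\tau}\Big(1-\frac1{2\tau}\Big)\log(2\tau-1)<2N. \tag{10}$$

With two agents and $\gamma=0.999$, this gives the following values.

| Switching probability $x$ | $\Theta$ | Stabilizable |
|---|---|---|
| $1/20$ | 2.77 | yes |
| $1/200$ | 4.79 | no |
| $1/20000$ | 0.90 | yes |

As $h\to\infty$, the smallest timescale excluded by Eq. (10) tends to a constant larger than $e^{2N}/2$. The largest is asymptotic to $h\log h/(2N)$. Thus the order $h\log h$ in Eq. (9) is sharp, and an exponential dependence on $N$ in the first alternative is unavoidable.

This example also shows that Theorem 2 needs a condition such as (6). For $N=2$, adding an unreachable absorbing state raises $d$ to 6. It changes neither $\Theta$ nor the equations in states $\mathrm A$ and $\mathrm B$. The profile with $x=1/200$ then has $\Theta<d$ but is still not stabilizable.

### 5.2 Prisoner's Dilemma with a payoff-irrelevant signal

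In the Prisoner's Dilemma of [1], defection degrades the environment, and intermediate exploration can remove the defective attractor. Theorem 3 suggests that the environment need not affect payoffs at all. It may be enough that it moves slowly when everyone defects.

Consider two agents who play the same game in both states. Cooperation costs the cooperator $c$ and gives the other agent $b$, where $b>c>0$. The state is a public signal that switches with probability $0$, $1/2$ or $1$ when zero, one or two agents cooperate.

Unconditional mutual defection is a strict equilibrium of this game. Its counterpart under exploration is the **defective equilibrium**, at which every log-odds of cooperation equals $-\theta$, with $\theta=c/\eta$. Its persistence index is

$$\Theta_0=\frac{\gamma\theta}{1+\rho},\qquad\text{where }\rho=\cosh\theta-\gamma\sinh\theta .$$

**Proposition 1.** *Suppose that $\Theta_0>2c/(b+c)$. Then Eq. (1) has exactly three equilibria. The defective equilibrium is a saddle. The other two are exponentially stable and are exchanged by relabeling the states. Almost every trajectory converges to one of them.*

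*For fixed $b>c$, the hypothesis holds for all sufficiently small $\eta$ if $1-\gamma\le e^{-c/\eta}$. As $\eta\to0$ in this range, the stable equilibria tend to turn-taking: one agent cooperates only in state $\mathrm A$, the other only in state $\mathrm B$, and each earns $(b-c)/2$ per round on average.*

For illustration, take $b=5$, $c=1$, $\gamma=0.9$ and $\eta=0.5$. At these values the example in [1] still has a defective attractor. Here $\Theta_0\approx1.20>1/3$, so the proposition applies. At either attractor, the agent whose turn it is cooperates with probability about $0.97$.

Replacing the signal by a record of recent play does not have this effect.

**Proposition 2.** *Suppose instead that the state consists of the last $m$ joint actions. For every $m$, $\gamma$, $\eta>0$ and $b>c>0$, all eigenvalues of the Jacobian at the defective equilibrium equal $-\eta$.*

Both propositions are proved in Appendix A.6.

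## 6 Discussion

The density $w$ was introduced to describe learning without exploration. Our results show that it also determines what exploration can stabilize. This gives a test of the learning model that needs no knowledge of payoffs: an observed profile with $\Theta>d$ cannot be a stable outcome of Eq. (1). It also gives a design principle. An unwanted behavior loses its stability if it makes the environment switch regimes on a forbidden timescale.

The restriction depends on where entropy enters the algorithm. In Eq. (1), it enters the actor but not the critic. Suppose that the critic also counts the entropy bonus, and take $R^i(s,\mathbf a)=\eta\log\bar X^i(s,a^i)$. The regularized one-step reward is then $-\eta D_{\mathrm{KL}}(X^i(s,\cdot)\Vert\bar X^i(s,\cdot))$, which vanishes at $\bar X$ together with its gradient. The Jacobian at $\bar X$ is $-\eta I$, so every interior profile is stabilizable. The two common forms of entropy regularization therefore differ in which behaviors they can learn, even after rewards have been adjusted.

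Our analysis concerns the deterministic limit with common learning and exploration rates. Theorem 2 gives local stability and may require large rewards. We leave open the characterization of degenerate profiles and of profiles that can be made globally attracting. We also do not know whether a richer payoff-irrelevant signal can select full cooperation for every $b>c$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

By Eq. (2),

$$\operatorname{div}(wF)=-\eta\operatorname{div}(wz)=-\eta w\,(d+z\cdot\nabla\log w),$$

which is Eq. (4). At an equilibrium, $\operatorname{div}(wF)=w\operatorname{div}F$. This gives the trace.

Now allow the rewards to depend on time. The weight $w$ does not involve the rewards, so Eq. (4) holds at each instant. Let $\Phi_t$ be the solution map from time $0$ to time $t$, and put

$$\Sigma_t(z)=\int_0^t[\Theta(\Phi_uz)-d]\,\mathrm du .$$

Liouville's formula gives

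$$w(\Phi_tz)\det\frac{\partial\Phi_t}{\partial z}=w(z)\,e^{\eta\Sigma_t(z)}.$$

By Eq. (2), every cube $U=[-r,r]^d$ with $r>2R_*/[\eta(1-\gamma)]$ is forward invariant. Since $\Phi_t$ is injective,

$$\int_Uw\,e^{\eta\Sigma_t}\,\mathrm dz=\int_{\Phi_tU}w\,\mathrm dz\le\int_Uw\,\mathrm dz .$$

Normalize $w\,\mathrm dz$ to a probability measure on $U$. For each integer $j\ge1$, Markov's inequality bounds the probability that $\eta\Sigma_j>2\log j$ by $j^{-2}$. By the Borel–Cantelli lemma, almost every $z\in U$ satisfies $\eta\Sigma_j\le2\log j$ for all large $j$. Since $\Theta$ is bounded on $U$, Eq. (5) follows for these $z$. Finally, $w$ is positive and countably many such cubes cover $\mathbb R^d$. ∎

### A.2 Jacobians that rewards can realize

Fix an interior profile $\bar X$, and evaluate $G^i$ and $E^i$ there. Let $\mathcal L^i$ be the linear space of $n\times n$ matrices in which each column $(s,a')$ lies in the span of $G^ie_s$ and the vectors $e_{(s,a)}$, $a\ne a_M$. This space contains $G^iE^i$ and all diagonal matrices. Put

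$$P^i=\eta(G^iE^i-I)\in\mathcal L^i .$$

**Lemma A1.** *Choose any $J^{ij}\in\mathcal L^i$ for $i\ne j$. There are rewards for which $\bar X$ is an equilibrium and the Jacobian of $F$, partitioned by agents, has diagonal blocks $P^i$ and off-diagonal blocks $J^{ij}$.*

*Proof.* Take

$$R^i(s,\mathbf a)=\eta\,[\log\bar X^i(s,a^i)+H(\bar X^i(s,\cdot))]+\sum_{j\ne i}\varphi^{ij}_s(a^i,a^j),$$

where $\sum_{a'}\bar X^j(s,a')\varphi^{ij}_s(a,a')=0$ for every $a$. The numbers

$$\psi(a,a')=\bar X^j(s,a')\,\varphi_s^{ij}(a,a'),\qquad a'\ne a_M,$$

are arbitrary, because the constraint only determines $\varphi^{ij}_s(a,a_M)$.

At $\bar X$ we have $\mathbf R^i=0$. Hence $V^i=0$ and $D=\eta\bar z$, so $\bar X$ is an equilibrium. Because $V^i=0$, derivatives of the transition probabilities do not contribute to the differential of $D$. Thus

$$\mathrm dD^i(s,a)=\mathrm d[R^i(s,a)-R^i(s,a_M)]+(G^i\,\mathrm d\mathbf R^i)_{(s,a)}. \tag{A1}$$

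We also use

$$\frac{\partial X^j(s,a)}{\partial z^j(s,a')}=X^j(s,a)\,[\mathbf 1_{a=a'}-X^j(s,a')].$$

For agent $i$'s own coordinates, the first term in Eq. (A1) vanishes, and $\partial\mathbf R^i/\partial z^i=\eta E^i$. After subtracting $\eta I$, this gives the block $P^i$.

For $j\ne i$, we have $\partial R^i(s,a)/\partial z^j(s,a')=\psi(a,a')$. Column $(s,a')$ of block $(i,j)$ is therefore

$$\sum_{a\ne a_M}[\psi(a,a')-\psi(a_M,a')]\,e_{(s,a)}+\Big[\sum_a\bar X^i(s,a)\psi(a,a')\Big]G^ie_s .$$

The $M-1$ differences and the weighted mean of $\psi(\cdot,a')\in\mathbb R^M$ can be prescribed independently. Hence every element of $\mathcal L^i$ occurs. ∎

### A.3 Proof of Eq. (7)

Put $\kappa=\eta(\Theta/d-1)$. By Theorem 1, the eigenvalues have mean $\kappa$ whenever the profile is an equilibrium. This proves the lower bound in Eq. (7). Together with Lemma A1, it also gives

$$\sum_i\operatorname{tr}P^i=Nn\kappa .$$

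For the upper bound, fix $\varepsilon>0$. We construct a Jacobian whose eigenvalues all have real part within $\varepsilon$ of $\kappa$. Relabel the agents so that Eq. (6) holds for agent 1 and the index $k=(s,a)$. Write $g=G^1e_s$.

*Step 1: Reduction to two agents.* For $j\ge3$, let $Y^j=P^j-\kappa I\in\mathcal L^j$. By Lemma A1, for any $A\in\mathcal L^1$ and $\mu>0$ we can realize the linearized system

$$\begin{aligned}
\dot\xi^1&=P^1\xi^1+\mu A\xi^2,\\
\dot\xi^2&=P^2\xi^2-\mu\xi^1+\sum_{i\ge3}\xi^i,\\
\dot\xi^j&=\kappa\xi^j+Y^j\Big(-\mu\xi^1+\sum_{i\ge3}\xi^i\Big),\qquad j\ge3 .
\end{aligned}$$

In the variables $\zeta^j=\xi^j-Y^j\xi^2$, the last two equations become

$$\begin{aligned}
\dot\xi^2&=-\mu\xi^1+\Big(P^2+\sum_{j\ge3}Y^j\Big)\xi^2+\sum_{j\ge3}\zeta^j,\\
\dot\zeta^j&=\kappa\zeta^j+Y^j(\kappa I-P^2)\xi^2 .
\end{aligned}$$

The Jacobian is thus similar to $\mu S+\widetilde P$, where

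$$S=\begin{pmatrix}0&A\\-I&0\end{pmatrix}\oplus0$$

and $\widetilde P$ does not depend on $\mu$ or $A$. The diagonal block of $\widetilde P$ for all the $\zeta$ variables together is $\kappa I$. Its diagonal blocks for $\xi^1$ and $\xi^2$ sum to

$$P=\sum_iP^i-(N-2)\kappa I .$$

Hence $\operatorname{tr}P=2n\kappa$, and $P_{kl}=\eta\Gamma_{kl}\ne0$ for $l\ne k$.

*Step 2: Choice of frequencies.* Take

$$A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)+\sum_{l\ne k}g_l\,e_le_k^{\mathsf T}\in\mathcal L^1,$$

with distinct positive $\alpha_l$. These numbers are the eigenvalues of $A$. For $l\ne k$, the spectral projection for $\alpha_l$ is

$$\Pi_l=e_l\Big(e_l+\frac{g_l}{\alpha_l-\alpha_k}e_k\Big)^{\mathsf T},\qquad\text{so}\qquad\operatorname{tr}(\Pi_lP)=P_{ll}+\frac{g_lP_{kl}}{\alpha_l-\alpha_k}.$$

Since $g_lP_{kl}\ne0$, we can choose distinct nonzero differences $\alpha_l-\alpha_k$ such that

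$$|\operatorname{tr}(\Pi_lP)-2\kappa|<\varepsilon/n\qquad(l\ne k).$$

We then take $\alpha_k$ large enough to make all $\alpha_l$ positive. The projections sum to $I$ and $\operatorname{tr}P=2n\kappa$, so also $|\operatorname{tr}(\Pi_kP)-2\kappa|<\varepsilon$.

*Step 3: Fast rotation.* The matrix $S$ is diagonalizable. It has the simple eigenvalues $\pm\mathrm i\sqrt{\alpha_l}$ and, if $N\ge3$, the eigenvalue $0$. By first-order perturbation theory [17, Chapter II], the eigenvalues of $\mu S+\widetilde P$ are

$$\mu\lambda+\nu+o(1)\qquad(\mu\to\infty).$$

Here $\lambda$ runs over the eigenvalues of $S$. For each $\lambda$, with spectral projection $\Pi$, the number $\nu$ runs over the eigenvalues of $\Pi\widetilde P\Pi$ on the range of $\Pi$.

For $\lambda=0$, this gives $\nu=\kappa$. The projections for $\pm\mathrm i\sqrt{\alpha_l}$ are complex conjugates. Their sum is $\Pi_l\oplus\Pi_l\oplus0$, because $S^2=(-A)\oplus(-A)\oplus0$. For these two eigenvalues, therefore,

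$$\operatorname{Re}\nu=\tfrac12\operatorname{tr}(\Pi_lP).$$

For large $\mu$, all real parts are within $\varepsilon$ of $\kappa$. This proves Eq. (7). The criterion $\Theta<d$ follows, since an equilibrium is exponentially stable exactly when all real parts are negative. ∎

### A.4 Genericity of nondegeneracy

Fix $i=1$ and $k=(s,a)$. The finitely many quantities in Eq. (6) are continuous in $(T,X)$ and real analytic in the interior of the parameter set. It suffices to show that none of them vanishes identically.

Given any index $l=(s',a')$ and any state $u$, choose a transition rule controlled by agent 1 alone. Let action $a'$ lead from $s'$ to $u$, and let $a_M$ lead from $s'$ to some $u'\ne u$. Reaching $u$ from $u'$ takes at least one step, so $Z_{u'u}\le\gamma Z_{uu}$. Hence

$$G^1_{lu}=\gamma(Z_{uu}-Z_{u'u})>0 .$$

Taking $u=s$ settles the first quantity in Eq. (6).

For a rule controlled by agent 1, we have $\Gamma_{kl}=G^1_{ks'}E^1_{s'l}$. The same construction, applied to the index $k$ and the state $s'$, makes the first factor positive. The second is positive when $a'$ is agent 1's unique most likely action in $s'$. This completes the proof of Theorem 2. ∎

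### A.5 Proof of Theorem 3

We use two classical results. A *forest* $\phi$ is a set of arcs $s\to s'$ between distinct states, with at most one arc leaving each state and no cycle. There are $(K+1)^{K-1}$ forests, each with at most $K-1$ arcs. Write $\mathbf T(\phi)$ for the product of $\mathbf T(s,s')$ over the arcs of $\phi$. The matrix-forest theorem [18] states that

$$\det\big(I+h(I-\mathbf T)\big)=\sum_\phi h^{|\phi|}\,\mathbf T(\phi). \tag{A2}$$

The theorem of Dmitriev and Dynkin [19] states that every eigenvalue $\lambda\ne1$ of a $K\times K$ stochastic matrix satisfies

$$|\arg(1-\lambda)|\le\frac\pi2-\frac\pi K. \tag{A3}$$

The left side of Eq. (A2) equals $w/(1-\gamma)^K$. Let $\mathbb P$ be the distribution on forests proportional to $h^{|\phi|}\mathbf T(\phi)$. Differentiating Eq. (A2) as in Eq. (3) gives

$$\Theta=\mathbb E\sum_{(s\to s')\in\phi}\vartheta(s,s'),\qquad\vartheta(s,s')=-z\cdot\nabla\log\mathbf T(s,s'). \tag{A4}$$

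Only arcs of positive probability occur here, and they are the same for all interior profiles.

*Step 1: A single arc.* Let $x(\mathbf a)$ be the distribution of the joint action in state $s$. Replacing $z$ by $\beta z$ replaces $x$ by the distribution proportional to $x^\beta$. Its derivative at $\beta=1$ is $x\,[\log x+H(x)]$.

Put $p(\mathbf a)=x(\mathbf a)T(s,\mathbf a,s')/\mathbf T(s,s')$. Then

$$\begin{aligned}
\vartheta(s,s')&=-\sum_{\mathbf a}p(\mathbf a)\log x(\mathbf a)-H(x)\\
&=\log\frac1{\mathbf T(s,s')}+H(p)-H(x)+\sum_{\mathbf a}p(\mathbf a)\log T(s,\mathbf a,s').
\end{aligned}$$

Both entropies lie in $[0,N\log M]$, and the last sum lies in $[\log p_{\min},0]$. Equation (A4) now yields

$$-(K-1)\log\frac{M^N}{p_{\min}}\ \le\ \Theta-\mathbb E\log\frac1{\mathbf T(\phi)}\ \le\ (K-1)\log M^N. \tag{A5}$$

*Step 2: From forests to eigenvalues.* Put $y_k=h(1-\lambda_k)$. Then

$$\operatorname{Re}y_k\ge0,\qquad|y_k|=\frac h{\tau_k},\qquad\omega_k=\operatorname{Re}\frac{y_k}{1+y_k}.$$

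The determinant in Eq. (A2) equals $\prod_k(1+y_k)$. Its logarithmic derivative with respect to $h$ gives $\mathbb E|\phi|=\sum_k\omega_k$. From the definition of $\mathbb P$,

$$\begin{aligned}
\mathbb E\log\frac1{\mathbf T(\phi)}&=H(\mathbb P)+\sum_k\big[\omega_k\log h-\log|1+y_k|\big]\\
&=H(\mathbb P)+\sum_k\omega_k\log\tau_k+\sum_k\chi(y_k),
\end{aligned} \tag{A6}$$

where

$$\chi(y)=\operatorname{Re}\Big(\frac y{1+y}\Big)\log|y|-\log|1+y| .$$

Direct substitution shows that $\chi(1/y)=\chi(y)$. For $\operatorname{Re}y\ge0$ and $0<|y|\le1$, we have $1\le|1+y|\le2$ and $0\le\operatorname{Re}[y/(1+y)]\le|y|$. Therefore, for all nonzero $y$ in the closed right half-plane,

$$-\log3<-\frac1e-\log2\le\chi(y)\le0 .$$

Also $0\le H(\mathbb P)\le(K-1)\log(K+1)$. The sums over $k$ have at most $K-1$ terms, and $K+1\ge3$. Combining Eqs. (A5) and (A6) proves Eq. (8).

*Step 3: The forbidden range.* By Eq. (8),

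$$\sum_k\omega_k\log(2\tau_k)\le L+\Theta-d. \tag{A7}$$

Every term on the left is nonnegative, because $\tau_k\ge1/2$. Write

$$\omega_k=\frac{\operatorname{Re}y_k+|y_k|^2}{1+2\operatorname{Re}y_k+|y_k|^2}.$$

If $\tau_k\le h$, then $|y_k|\ge1$ and $\omega_k\ge1/2$. If $\tau_k>h$, we use Eq. (A3), which gives $\operatorname{Re}y_k\ge|y_k|\sin(\pi/K)\ge2|y_k|/K$. In that case,

$$\omega_k\ge\frac2K\,\frac{|y_k|}{1+|y_k|}\ge\frac h{K\tau_k}.$$

At a Lyapunov stable equilibrium, the trace of the Jacobian is nonpositive, so $\Theta\le d$. Each term in Eq. (A7) is then at most $L$. For $\tau_k\le h$, this gives $\tau_k\le e^{2L}$. For $\tau_k>h$, it gives

$$\tau_k\ge\frac{h\log(2\tau_k)}{KL}\ge\frac{h\log h}{KL}.$$

This proves (a).

Whenever a timescale lies in $[A,h]$, the left side of Eq. (A7) is at least $\frac12\log(2A)$. By Eq. (5), its upper time average is at most $L$ along almost every trajectory. This proves (b). ∎

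### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $x^i_s=\sigma(z^i_s)$ be the probability of cooperation, where $\sigma(v)=1/(1+e^{-v})$. Put

$$W=1-\gamma+\frac\gamma2\sum_{i,s}x^i_s,$$

so that $w=(1-\gamma)W$. For $j\ne i$, subtracting the two Bellman equations gives

$$V^i_{\mathrm A}-V^i_{\mathrm B}=\frac{b(x^j_{\mathrm A}-x^j_{\mathrm B})-c(x^i_{\mathrm A}-x^i_{\mathrm B})}{W}.$$

Cooperating raises the switching probability by $1/2$, so

$$D^i_{\mathrm A}=-c-\tfrac\gamma2(V^i_{\mathrm A}-V^i_{\mathrm B}),\qquad D^i_{\mathrm B}=-c+\tfrac\gamma2(V^i_{\mathrm A}-V^i_{\mathrm B}).$$

Introduce coordinates by

$$(z^1_{\mathrm A},z^1_{\mathrm B},z^2_{\mathrm A},z^2_{\mathrm B})=(u_1+y_1,\ u_1-y_1,\ u_2-y_2,\ u_2+y_2).$$

Let $\delta(u,y)=\sigma(u+y)-\sigma(u-y)$ and $\delta_i=\delta(u_i,y_i)$. Equation (1) becomes

$$\dot u_i=-c-\eta u_i,\qquad\dot y_i=-\eta y_i+\frac{\gamma\,(c\delta_i+b\delta_j)}{2W}.$$

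Thus $u_i\to-\theta$ exponentially. The difference $q=y_1-y_2$ satisfies

$$\dot q=-\eta q-\frac{\gamma(b-c)}{2W}(\delta_1-\delta_2).$$

The function $\delta$ is increasing in $y$ and Lipschitz in $u$, and $W\ge1-\gamma$. Hence $\dot q=-r(t)q+O(e^{-\eta t})$ with $r(t)\ge\eta$, so $q\to0$. Every trajectory therefore approaches the invariant line $u_1=u_2=-\theta$, $y_1=y_2=y$. In particular, all equilibria lie on this line.

On the line,

$$\delta=\frac{\sinh y}{\cosh y+\cosh\theta},\qquad W=\frac{\cosh y+\rho}{\cosh y+\cosh\theta}.$$

At $y=0$, Eq. (3) gives $\Theta_0=2\gamma\theta\sigma'(\theta)/W=\gamma\theta/(1+\rho)$. The motion along the line is

$$\dot y=f(y):=-\eta y+\frac{\gamma(b+c)}2\,\frac{\sinh y}{\cosh y+\rho}.$$

The hypothesis of the proposition says exactly that $f'(0)>0$.

For $y>0$, the derivative $f''(y)$ has the sign of $\rho^2-2-\rho\cosh y$, and $\rho>0$. So $f$ is convex on an initial interval, possibly empty, and strictly concave afterwards. It is odd and tends to $-\infty$ as $y\to\infty$. Its zeros are therefore $0$ and $\pm y^*$, with $f'(\pm y^*)<0$.

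Along any trajectory, $y=(y_1+y_2)/2$ is bounded and satisfies $\dot y=f(y)+o(1)$. At large times, a level at which $f\ne0$ can be crossed in only one direction. Such levels are dense, so $y$ converges. Its limit must be a zero of $f$.

In the coordinates $(u_1,u_2,q,y)$, the Jacobian at each equilibrium is triangular. Its diagonal entries are $-\eta$, $-\eta$, a number at most $-\eta$, and $f'(y)$. Thus the equilibria at $\pm y^*$ are exponentially stable. The defective equilibrium is a hyperbolic saddle, and its three-dimensional stable manifold has measure zero.

Finally, let $\eta\to0$ with $1-\gamma\le e^{-\theta}$. Then $\gamma\to1$ and

$$\rho=(1-\gamma)\cosh\theta+\gamma e^{-\theta}\le2,$$

so $\Theta_0\to\infty$. For each fixed $y>0$, we eventually have $f(y)>0$. Hence $y^*\to\infty$, and $f(y^*)=0$ gives $\eta y^*\to(b+c)/2$. Since $b>c$, the log-odds $y^*-\theta$ and $-y^*-\theta$ tend to $+\infty$ and $-\infty$, respectively. By symmetry the two states are equally frequent, which gives the stated payoffs. ∎

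*Proof of Proposition 2.* At the defective profile, $V^i$ is constant across states. Hence $D^i=-c$, and the profile is an equilibrium. Derivatives of transition rows sum to zero, so they annihilate $V^i$. With $x=\sigma(-\theta)$ and $j\ne i$, it follows that

$$\mathrm dD^i=x(1-x)\,G^i\,(b\,\mathrm dz^j-c\,\mathrm dz^i).$$

For $0\le l\le m$, let $\mathcal F_l$ be the space of functions of the last $l$ joint actions, and put $\mathcal F_{-1}=\{0\}$. The profile does not depend on the state, so $Z$ preserves $\mathcal F_l$. For the same reason, the difference between the transition operators for cooperation and defection maps $\mathcal F_l$ into $\mathcal F_{l-1}$.

Thus $\partial D/\partial z$ maps $\mathcal F_l\times\mathcal F_l$ into $\mathcal F_{l-1}\times\mathcal F_{l-1}$, and it is nilpotent. All eigenvalues of $\partial D/\partial z-\eta I$ equal $-\eta$. ∎

## References

1. Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang, and F. Fu. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.
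2. I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. *J Math Biol*, 18:123–133, 1983.
3. L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.
4. Y. Sato and J. P. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. *Phys Rev E*, 67:015206, 2003.
5. A. Kianercy and A. Galstyan. Dynamics of Boltzmann Q learning in two-player two-action games. *Phys Rev E*, 85:041145, 2012.
6. W. Barfuss, J. F. Donges, and J. Kurths. Deterministic limit of temporal difference reinforcement learning for stochastic games. *Phys Rev E*, 99:043305, 2019.
7. Y. Geng, X. Chen, X. Wang, H. Zheng, L. Liu, S. Tang, and F. Fu. Learning to cooperate in a changing world: How caring about the future promotes cooperation across scales. arXiv:2609.34005, 2026.
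8. K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
9. T. Magnac and D. Thesmar. Identifying dynamic discrete decision processes. *Econometrica*, 70:801–816, 2002.
10. H. Cao, S. N. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
11. Y. Yu, J. Salfity, D. Fridovich-Keil, and U. Topcu. Inverse matrix games with unique quantal response equilibrium. arXiv:2207.08275, 2022.
12. D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. *J Stat Phys*, 85:1–23, 1996.
13. H. Crauel, T. Damm, and A. Ilchmann. Stabilization of linear systems by rotation. *J Differ Equ*, 234:412–438, 2007.
14. L. Avena and A. Gaudillière. Two applications of random spanning forests. *J Theor Probab*, 31:1975–2004, 2018.
15. M. Möbius. Trading favors. Working paper, Harvard University, 2001.
16. V. Bhaskar, G. J. Mailath, and S. Morris. A foundation for Markov equilibria in sequential games with finite social memory. *Rev Econ Stud*, 80:925–948, 2013.
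17. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.
18. P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl*, 356:253–274, 2002.
19. N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv Akad Nauk SSSR Ser Mat*, 10:167–184, 1946.
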